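# How Much Coverage Can Physics Replace? A Symplectic Perspective on Offline RL in Continuous Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline RL in continuous control can amplify model error exponentially in the horizon. Recent guarantees for unstable systems avoid this by assuming that the data excite every direction in which a model's Jacobian may be wrong. We show that smooth Hamiltonian systems need much less. Consider noise-injected policies with bounded concentrability and polynomially bounded closed-loop gain, and let resets jitter the initial state along a subspace $E$. If $E$ is *coisotropic*, as when a system is released from rest with jittered positions, then pessimism over symplectic models amplifies model error only polynomially in the horizon, dimension and inverse noise level. No controllability is assumed, and the learned Jacobians may remain wrong by a constant. If $E$ is not coisotropic and the state dimension is at least four, there are time-varying symplectic problems on which every algorithm needs exponentially many trajectories. For exponentially stable policies in fixed dimension, we also compute the exact worst-case exponential rate of model evaluation error under any prior that confines finite-time Lyapunov spectra to a compact set. In that setting mechanical models need neither controllability nor reset jitter, even with unknown inertia, provided the policy contracts faster than a known uniform friction does. This friction threshold is sharp for model evaluation.

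## 1 Introduction

A dynamics model can fit an offline dataset well and still predict the wrong outcome for a policy that the dataset covers. A small error moves the model's rollout away from the data, and nothing in the data prevents the model from amplifying that error. Anonymous (2027) studied this problem for smooth deterministic systems and gave two remedies. Action chunking suffices when the system and all candidate models are open-loop stable. Otherwise, noise injection suffices under *restricted controllability*, which requires the noise to reach every direction in which a candidate's Jacobian can be wrong.

Mechanical systems can violate both conditions. A conservative system is never exponentially stable in open loop, and a conservation law can put some directions beyond the reach of every actuator. These systems have structure of their own, however, and Hamiltonian and Lagrangian networks are designed to respect it (Greydanus et al., 2019; Lutter et al., 2019). We ask:

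> *If the learner knows that the dynamics obey the laws of mechanics, what must the data still cover?*

**The problem with identifying Jacobians.** Anonymous (2027) suggests that physics-informed classes could make restricted controllability easier to satisfy. For the full Hamiltonian class they do not, because a Hamiltonian model can have the wrong Jacobian in any unexcited direction. A benefit must come from restricting how these errors compose.

**Conceptual contribution: coisotropic coverage.** Phase-space coordinates come in conjugate pairs, and a Hamiltonian model that stretches one member of a pair must shrink the other. It is therefore enough for the data to excite one member of each pair. Subspaces with this property are called coisotropic. We prove that noise-injected feedback preserves a quantitative version of the property. It can thus be arranged once, at the reset, without knowledge of the dynamics or the expert.

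### 1.1 Contributions

All upper bounds concern smooth deterministic dynamics and policies executed with action noise. For Hamiltonian systems in canonical coordinates, we characterize the resets under which single-policy concentrability suffices.

- **Coisotropic resets suffice** (Theorem 4.1). Against a policy of closed-loop gain $\Gamma$, model error $\epsilon$ causes regret $O(\Gamma^2H\epsilon)$, plus a term of order $\epsilon^2$ with a polynomial coefficient. Neither controllability nor exponential stability is needed.
- **No other reset subspace suffices** (Theorem 4.3). In dimension at least four, every other subspace admits time-varying problems with concentrability at most $4$ and gain $O(H)$ on which any algorithm using $n$ trajectories has regret $H/8-O(\log(nH))$.

We then consider general priors, for exponentially stable policies in fixed dimension.

- **A formula for the compounding rate** (Theorem 4.6). If the prior confines finite-time Lyapunov spectra to a compact set, an explicit function of that set gives the worst-case exponential rate of model evaluation error.
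- **Unknown inertia and friction** (Corollary 4.7). Each model may preserve its own well-conditioned symplectic form, up to a common friction factor $c$. A policy contracting at rate $\rho$ is protected from exponential evaluation error when $\rho^2<c$, and in general not otherwise.

## 2 Preliminaries

States lie in $\mathbb R^d$, actions lie in $\mathbb R^{d_u}$, and the horizon is $H\ge2$. A model $f=(f_h)$ and a policy $\pi=(\pi_h)$ may depend on the timestep. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the $\ell^2$ norm of a sequence of vectors.

**Assumption 2.1 (Regularity and realizability).** The true dynamics $f^\star$ belong to the model class $\mathcal F$. For $f\in\mathcal F$ and $\pi\in\Pi$, the maps $f_h$ and $\pi_h$ are $L$-Lipschitz with $M$-Lipschitz derivatives, where $L,M\ge1$. The known reward $\mathrm R$ is $L$-Lipschitz with values in $[0,1]$.

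**Offline RL setting.** Fix a *reset subspace* $E\subseteq\mathbb R^d$, a matrix $B_0$ whose columns form an orthonormal basis of $E$, and a noise level $\sigma\in(0,1]$. A policy runs on $f$ according to
$$s_1=\bar s+B_0u_0,\qquad a_h=\pi_h(s_h)+u_h,\qquad s_{h+1}=f_h(s_h,a_h).$$
The coordinates of $u=(u_0,\dots,u_H)$ are independent and uniform on $[-\sigma,\sigma]$. The nominal initial state $\bar s$ is independent of $u$ and has an arbitrary law. Taking $E=\{0\}$ imposes no condition on resets.

Let $Q^{\pi,f}$ be the expected total reward, let $J(\pi)=Q^{\pi,f^\star}$, and let $\nu_h^\pi$ be the law of $(s_h,a_h)$ under $f^\star$. The data come from an arbitrary behavior policy and have marginals $\mu_h$. Define
$$\mathscr C(\pi)=\max_h\Big\|\frac{d\nu_h^\pi}{d\mu_h}\Big\|_\infty,\qquad \epsilon_\pi(f)=\max_h\|f_h-f_h^\star\|_{L^2(\nu_h^\pi)}.$$
The concentrability $\mathscr C(\pi)$ involves only marginals, so the data need not contain any complete trajectory of $\pi$.

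### 2.1 Jacobian Linearizations and Closed-Loop Gain

Along a true trajectory of $\pi$, put
$$A_h=\nabla_sf_h^\star,\quad B_h=\nabla_af_h^\star,\quad K_h=\nabla\pi_h,\quad F_h=A_h+B_hK_h,\quad \Phi_{k:h}=F_{h-1}\cdots F_k,$$
with $\Phi_{h:h}=I$. For a candidate $f$, define $\hat A_h,\hat B_h,\hat F_h,\hat\Phi_{k:h}$ in the same way, *at the same points*.

**Definition 2.2 (Gain and stability).** The *gain* of $(F_h)$ is the least $\Gamma$ such that every solution of
$$\delta_1=w_0,\qquad \delta_{h+1}=F_h\delta_h+w_h\quad(1\le h<H)$$
satisfies $\|\delta\|\le\Gamma\|w\|$. For $\rho\in(0,1)$, a policy is *$(C,\rho)$-stable* if almost surely $\|\Phi_{k:h}\|\le C\rho^{h-k}$ for all $k\le h$.

If $\|\Phi_{k:h}\|\le b_{h-k}$, the gain is at most $\sum_{m<H}b_m$. Stable policies therefore have gain at most $C/(1-\rho)$. Polynomial gain also allows perturbations that persist or grow polynomially.

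The derivative of $s_h$ with respect to $(u_0,\dots,u_{h-1})$ is the *excitation matrix*
$$G_h=[\Phi_{1:h}B_0,\ \Phi_{2:h}B_1,\ \dots,\ B_{h-1}],\qquad G_{h+1}=[F_hG_h,\ B_h].\tag{1}$$
Gain at most $\Gamma$ implies $\|G_h\|\le L\Gamma$. Write $e_h=(f_h-f_h^\star)(s_h,a_h)$ and $D_h=\hat F_h-F_h$. The chain rule gives
$$\nabla_{(u_0,\dots,u_h)}e_h=[D_hG_h,\ \hat B_h-B_h].\tag{2}$$
Small model error controls (2) with high probability (Lemma B.2). It need not control $D_h$ itself.

### 2.2 Hamiltonian Models

For even $d$, write $s=(q,p)$ and $\Omega=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$.

**Definition 2.3.** A matrix $A$ has *defect at most $\gamma$* if $\|A\Omega A^\top-\Omega\|\le\gamma$. A model has defect at most $\gamma$ if all its state Jacobians do. Matrices and models with defect zero are *symplectic*.

Holding the action fixed and following a Hamiltonian flow for one step gives a symplectic model. Since $I+\Omega vv^\top$ is symplectic for every $v$, such models can have Jacobian errors in any direction.

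**Example 2.4.** Consider masses on a frictionless line, joined by linear springs and internal actuators, and released from rest. The total momentum is always zero, so action noise never excites it. A perturbation of that momentum never decays, so no policy is exponentially stable uniformly in $H$. A linear feedback that stabilizes the relative positions nevertheless has gain $O(H^2)$.

## 3 A Symplectic Definition of Coverage

**Definition 3.1.** A subspace $E$ is *coisotropic* if $\xi^\top\Omega\zeta=0$ for all $\xi,\zeta\perp E$.

The position subspace $\{p=0\}$ is coisotropic and has dimension $d/2$. The subspace $\{q_1=p_1=0\}$ has dimension $d-2$ and is not coisotropic.

**Definition 3.2 (Coisotropic coverage).** A trajectory has *$(\kappa,r)$-coisotropic coverage* if, for every $h$,
$$\Omega=G_hX_h+Y_hG_h^\top+Z_h\quad\text{with}\quad \|X_h\|,\|Y_h\|\le\kappa,\quad\|Z_h\|\le r.$$

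For unit vectors $\xi,\zeta$, this implies
$$|\xi^\top\Omega\zeta|\le\kappa\big(|G_h^\top\xi|+|G_h^\top\zeta|\big)+r.$$
Thus two conjugate coordinates cannot both be insensitive to the noise, although either one may be. Our first result shows that feedback of moderate gain cannot destroy this property.

**Proposition 3.3 (Coverage is inherited from the reset).** *Suppose that $E$ is coisotropic and $f^\star$ has defect at most $\gamma$. Every trajectory of gain at most $\Gamma$ has $(2L^3\Gamma,\ \gamma\Gamma^2)$-coisotropic coverage.*

*Proof sketch.* The closed loop is not symplectic. However, every term that feedback contributes to $\Omega-F_h\Omega F_h^\top$ contains a factor $B_h$ or $B_h^\top$, and the action noise excites the range of $B_h$. Section C gives the proof. □

### 3.1 Why Unidentified Jacobians Need Not Compound

Suppose that the true Jacobian is the identity and the data fill $\{p=0\}$. A symplectic candidate that agrees with the data has the form
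$$\begin{pmatrix}I&S\\0&I\end{pmatrix},\qquad S=S^\top.$$
The data say nothing about $S$. But when such matrices are multiplied, the blocks $S$ add. The unknown part of the model sends unexcited directions into excited ones, where the model is correct. The next result extends this observation to feedback, time variation and approximate agreement.

**Proposition 3.4 (The gain is at most squared).** *Consider a trajectory with gain at most $\Gamma$ and $(\kappa,r)$-coisotropic coverage, where $\kappa\ge1$. Suppose that all $A_h$ and $\hat A_h$ have defect at most $\gamma$, and that*
$$\gamma+r\le\frac1{64L^5\Gamma^2},\qquad \|D_hG_h\|,\ \|\hat B_h-B_h\|\le\tau:=\frac1{112L^6\Gamma^3\kappa H}\quad\text{for all }h<H.$$
*Then $(\hat F_h)$ has gain at most $10L^2\Gamma^2$.*

For linear systems there is a converse on each instance.

**Proposition 3.5 (A missing pair permits exponential growth).** *Let $f^\star$ be linear and symplectic, and let $\pi$ be linear with $\|\Phi_{k:h}\|\le C$ for all $k\le h$. Suppose that $\xi,\zeta\perp\operatorname{range}G_H$ and $\xi^\top\Omega\zeta=1$. There are symplectic matrices $\hat A_h$ with $\hat A_hG_h=A_hG_h$ and $\|\hat A_h\|\le L(1+2C^2|\xi||\zeta|)$ such that, with $\hat B_h=B_h$,*
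$$\|\hat\Phi_{1:H}\|\ge \frac{2^{H-1}}{C|\xi||\zeta|}.$$

**Key Takeaways**

- A symplectic model can have large Jacobian errors and still have small gain.
- What the data must avoid is leaving a whole conjugate pair unexcited.

## 4 Main Results

### 4.1 Algorithm: Pessimism over Physical Models

Let $\widehat{\mathcal F}\subseteq\mathcal F$ contain $f^\star$, and suppose that its members satisfy $\max_h\|f_h-f_h^\star\|_{L^2(\mu_h)}\le\epsilon$. We use the usual pessimistic rule (Uehara & Sun, 2021; Anonymous, 2027), assuming for simplicity that the maximum is attained:
$$\hat\pi\in\arg\max_{\pi\in\Pi}\inf_{f\in\widehat{\mathcal F}}Q^{\pi,f}.$$
Since $J(\hat\pi)\ge\inf_fQ^{\hat\pi,f}\ge\inf_fQ^{\pi,f}$, every $\pi\in\Pi$ satisfies
$$J(\pi)-J(\hat\pi)\le\sup_{f\in\widehat{\mathcal F}}|Q^{\pi,f}-J(\pi)|.\tag{3}$$
We bound the right side in terms of $\epsilon_\pi(f)$. Both density and Wasserstein coverage control this quantity, by a change of measure and by Lipschitz continuity respectively:
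$$\epsilon_\pi(f)\le\min\Big\{\sqrt{\mathscr C(\pi)}\,\epsilon,\ \ \epsilon+2L\max_hW_2(\nu_h^\pi,\mu_h)\Big\}.\tag{4}$$

### 4.2 Hamiltonian Systems: Which Resets Suffice

**Theorem 4.1 (Coisotropic resets suffice).** *Let $E$ be coisotropic and $\Gamma\ge1$. Suppose that every model in $\mathcal F$ has defect at most $(128L^5\Gamma^4)^{-1}$. If the true trajectory of $\pi$ has gain at most $\Gamma$ with probability at least $1-\beta$, then every $f\in\mathcal F$ satisfies*
$$|Q^{\pi,f}-J(\pi)|\le40L^4\Gamma^2H\,\epsilon_\pi(f)+\mathsf P\,\frac{\epsilon_\pi(f)^2}{\sigma^2}+H\beta,$$
*where $\mathsf P$ is a universal polynomial in $H,d,d_u,L,M,\Gamma$. Consequently,*
$$J(\pi)-J(\hat\pi)\le40L^4\Gamma^2H\sqrt{\mathscr C(\pi)}\,\epsilon+\mathsf P\,\frac{\mathscr C(\pi)\epsilon^2}{\sigma^2}+H\beta.$$

Theorem 4.12 of Anonymous (2027) requires exponential stability and restricted controllability. Its bound is exponential in the controllability horizon and deteriorates as a Gramian becomes singular. None of these features appears here, so Theorem 4.1 covers Example 2.4 once the initial positions are jittered. The algorithm does not need to know $\Gamma$.

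**Corollary 4.2 (Sample complexity).** *In the setting of Theorem 4.1, suppose that the data are $n$ independent trajectories whose state-action pairs lie in a ball of radius $R\ge1$. Let $\widehat{\mathcal F}$ consist of the models that fit all observed transitions, and put $k=d+d_u$. Then*
$$J(\pi)-\mathbb EJ(\hat\pi)\le5^k\operatorname{poly}\big(H,k,L,M,\Gamma,R,\mathscr C(\pi),\sigma^{-1}\big)\,n^{-1/(k+2)}+H\beta.$$

In fixed dimension, polynomially many trajectories therefore suffice even when $\mathcal F$ contains every symplectic model satisfying Assumption 2.1. For all other reset subspaces this fails.

**Theorem 4.3 (No other reset subspace suffices).** *Let $d\ge4$ be even and let $E$ be a subspace that is not coisotropic. There is a constant $c_E$ with the following property. For all $n\ge1$ and even $H$, there is a family of time-varying symplectic problems with reset subspace $E$, $d_u=1$ and $\sigma=1/4$, sharing a reward, reset law, policy class and behavior policy, such that:*

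1. *In every problem, $L$, $M$ and the radius of the data are at most $c_E$.*
2. *In every problem, some $\pi^\star\in\Pi$ has $J(\pi^\star)=H$, $\mathscr C(\pi^\star)\le4$, and gain at most $c_EH$ almost surely.*
3. *Every algorithm given $n$ exactly observed trajectories has, on some problem, expected regret at least*
$$H/8-14\log(n+1)-4\log H-25.$$

*The algorithm may return any randomized, history-dependent policy. If "symplectic" is replaced by "volume-preserving", the statement holds for every $E$ of codimension at least two.*

The last sentence applies to release from rest. With that reset, a symplectic prior gives polynomial sample complexity in fixed dimension, while volume preservation alone leaves it exponential.

**Key Findings**

- For $d\ge4$, concentrability and polynomial gain guarantee horizon-polynomial learning of symplectic systems exactly when the reset subspace is coisotropic.
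- Jittering $d/2$ suitable coordinates suffices, whereas jittering $d-2$ unsuitable ones does not.

### 4.3 Stable Policies: General Priors, Unknown Inertia and Friction

Canonical coordinates may be unavailable, since converting velocities to momenta requires the inertia matrix. We therefore turn to priors that do not depend on a choice of coordinates.

**Definition 4.4 (Spectral prior).** Let $\mathcal S$ be a nonempty compact set of nonincreasing vectors in $\mathbb R^d$, and let $\Lambda\ge0$. A model *obeys $(\mathcal S,\Lambda)$ up to length $N$* if the following holds along any $m\le N$ consecutive steps of that model, from any state and under any actions. The product $P$ of the state Jacobians has singular values satisfying, for some $\lambda\in\mathcal S$,
$$|\log\operatorname{sv}_i(P)-m\lambda_i|\le\Lambda\qquad(1\le i\le d).\tag{5}$$

Regard each $\lambda\in\mathcal S$ as a multiset, and let $\lambda^>$ consist of its entries greater than $\log\rho$.

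**Definition 4.5 (Hidden exponent).**
$$\chi(\mathcal S,\rho)=\sup\Big(\{\log\rho\}\cup\big\{x\in\hat\lambda\setminus\lambda^>:\ \lambda,\hat\lambda\in\mathcal S,\ \lambda^>\subseteq\hat\lambda\big\}\Big).$$

A policy can contract at rate $\rho$ only if it acts on the modes in $\lambda^>$. Its action noise then reveals those modes. The hidden exponent is the fastest growth that the prior still permits for the remaining ones.

**Theorem 4.6 (The compounding rate of a prior).** *Let $\chi=\chi(\mathcal S,\rho)$.*

*(a) For every $\eta>0$ there are $N$ and $C_\star$, depending only on $d,d_u,L,M,C,\rho,\mathcal S,\Lambda,\eta$, such that the following holds for all $H$, $\sigma$ and resets. If $f^\star$ and $f$ obey $(\mathcal S,\Lambda)$ up to length $N$ and $\pi$ is $(C,\rho)$-stable, then*
$$|Q^{\pi,f}-J(\pi)|\le C_\star H\Theta_H\,\epsilon_\pi(f)+C_\star H^2\Theta_H^4\frac{\epsilon_\pi(f)^2}{\sigma^2},\qquad \Theta_H=\sum_{m=0}^{H-1}e^{m(\chi+\eta)}.$$

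*(b) Let $0<\chi'<\chi$, $d_u=d$, $s_1=0$ and $L\ge1+\max_{\lambda\in\mathcal S}e^{\lambda_1}$. There are a linear system $f^\star$, a $(1,\rho)$-stable policy $\pi$, a reward, and affine models $f^\epsilon$ for $\epsilon>0$, with the following properties. All the dynamics obey $(\mathcal S,0)$ at every length, $f^\epsilon$ has error $\epsilon$ at every reachable state-action pair, and*
$$J(\pi)-Q^{\pi,f^\epsilon}\ge\min\{1,\epsilon e^{\chi'(H-2)}\}.$$

Thus, over systems with up to $d$ inputs and for sufficiently large $L$, the worst-case amplification of small model error is $\exp(H\max\{\chi,0\}+o(H))$.

A prior with only negative rates, which is a form of open-loop stability, has $\chi<0$. Volume preservation in dimension three allows both $(2t,-t,-t)$ and $(2t,t,-3t)$ with $t=\log(1/\rho)$, and a prior containing both has $\chi>0$. Mechanics pairs the rates, which gives the following result.

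**Corollary 4.7 (A sharp friction threshold).** *Fix $c\in(0,1]$. Suppose that each $f\in\mathcal F$ admits its own matrices $\omega_h(s)$, with $\|\omega_h(s)\|,\|\omega_h(s)^{-1}\|\le L$, such that everywhere*
$$\big\|(\nabla_sf_h)^\top\,\omega_{h+1}(f_h(s,a))\,\nabla_sf_h-c\,\omega_h(s)\big\|\le\gamma.\tag{6}$$
*If $\rho^2<c$, there are $\gamma_0,C_\star>0$, depending only on $d,d_u,L,M,C,\rho,c$, such that for $\gamma\le\gamma_0$, all resets, all $f\in\mathcal F$ and all $(C,\rho)$-stable $\pi$,*
$$|Q^{\pi,f}-J(\pi)|\le C_\star\big(H\epsilon_\pi(f)+H^2\epsilon_\pi(f)^2/\sigma^2\big).$$
*If $\rho^2\ge c$, there are examples with $d=2$, $\gamma=0$ and model error $\epsilon$ whose evaluation error is at least $\min\{1,2^{H-2}\epsilon\}$.*

By (3) and (4), the upper bound is also a regret bound. For a Lagrangian model in position-velocity coordinates, $\omega$ is the pullback of $\Omega$ by that model's Legendre transform. The learner does not need the true $\omega$. The factor $c$ describes uniform viscous friction, and $\gamma$ allows other nonconservative forces, up to a size that is independent of $H$.

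**Key Findings**

- Open-loop stability and conservative mechanics both prevent exponential compounding under a stable noise-injected policy, because both have a negative hidden exponent.
- With friction, the guarantee holds when the policy contracts faster than the rate $\sqrt c$ supplied by friction itself.

## 5 Discussion

A physical prior can remove an exponential obstruction to offline RL without making the Jacobians identifiable. For Hamiltonian systems, the remaining requirement on excitation is a condition on the reset protocol that can be checked before any data are collected.

Smoothness excludes hard contact, and we make no claim of computational efficiency. The polynomial $\mathsf P$ has high degree, and the constants in Section 4.3 come from a compactness argument. Theorem 4.3 applies to all algorithms, whereas the converses in Section 4.3 concern evaluation by low-error models. We leave open the case of unknown inertia with policies that have polynomial gain but are not exponentially stable.

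## A Related Work

The closest work is Anonymous (2027), whose algorithm and smooth deterministic setting we adopt. Jacobian matching as a route to stable rollouts appears in Pfrommer et al. (2022). Zhang et al. (2025) obtain it along excited directions by noise injection. Section B uses versions of these arguments. Zhang et al. need no controllability in imitation learning, because policy errors enter through the actuators. Model errors need not do so. Proposition 3.4 shows that symplectic structure forces the large part of the Jacobian error into excited directions. Our lower bound combines the use of an unknown smooth function by Simchowitz et al. (2025) with an action-dependent instability like that in Setting D.4 of Anonymous (2027).

For linear time-invariant systems, van Waarde et al. (2020) show that control can be possible without identification. Shakouri et al. (2025) use stabilizability as prior knowledge, and Vanelli et al. (2025) use norm bounds. Our hidden exponent is related in spirit to the robust-control assumption that all plants have the same number of unstable poles (Doyle & Stein, 1981).

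Existing guarantees for symplectic models include linear error growth for accurate approximations of integrable systems (Chen & Tao, 2021), near conservation of a modified energy (Wang et al., 2026), and the exclusion of some forms of rollout collapse (Yalovetzky et al., 2026). They do not characterize what offline data must cover under feedback.

The shear in Section 3.1 is standard symplectic linear algebra (McDuff & Salamon, 2017). A related duality links controllability and observability of Hamiltonian systems (van der Schaft, 1982). The pairing of Lyapunov exponents under uniform friction is due to Dressler (1988); see also Wojtkowski & Liverani (1998).

## B Preliminaries

By the chain rule, $(s,u)\mapsto f_h(s,\pi_h(s)+u)$ has an $M_1$-Lipschitz derivative, where $M_1=5ML^2$. Also $\|F_h\|,\|\hat F_h\|\le2L^2$ and $\|D_h\|\le4L^2$. In this section $\epsilon=\epsilon_\pi(f)$.

**Lemma B.1.** *Let $(F_h)$ have gain at most $\Gamma$. Suppose that $\delta_1=w_0$ and $\delta_{h+1}=F_h\delta_h+w_h+z_h$, where $|z_h|\le M_1|\delta_h|^2$. If $\|w\|\le(4M_1\Gamma^2)^{-1}$, then $\|\delta\|\le2\Gamma\|w\|$.*

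*Proof.* The bound holds for $\delta_1$. If it holds for $\delta_{1:t}$, apply the gain bound to the forcing up to time $t$:
$$\|\delta_{1:t+1}\|\le\Gamma\big(\|w\|+M_1\|\delta_{1:t}\|^2\big)\le2\Gamma\|w\|.\qquad\square$$

**Lemma B.2 (Model error controls excited derivatives).** *Let $\mathcal G$ be the event that $(F_h)$ has gain at most $\Gamma$, and put $M_2=24M_1L^4\Gamma^3$. For each scalar coordinate $i$ of $(u_0,\dots,u_h)$ and each $\tau\in(0,1]$,*
$$\mathbb P\big(\mathcal G,\ |\partial_ie_h|>\tau\big)\le\frac{96M_2^2\epsilon^2}{\sigma^2\tau^4}.$$

*Proof.* Put $t=\sigma\tau/(2M_2)$. Obtain $u'$ from $u$ by subtracting $t$ from coordinate $i$ if that coordinate is positive, and adding $t$ otherwise. The law of $u'$ has density at most $2$ with respect to that of $u$. Hence $\mathbb E|e_h(u')|^2\le2\epsilon^2$.

Suppose that coordinate $i$ belongs to $u_k$ with $k<h$. Let $v=u_k'-u_k$, and let $\delta$ be the difference of the two true trajectories. It vanishes through time $k$, and
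$$|\delta_{k+1}|\le Lt,\qquad|\delta_{k+1}-B_kv|\le M_1t^2.$$
On $\mathcal G$, Lemma B.1 gives $\|\delta\|\le2\Gamma Lt$. Applying the gain bound to the Taylor remainders gives
$$|\delta_h-\Phi_{k+1:h}B_kv|\le\Gamma M_1(t^2+\|\delta\|^2)\le5M_1L^2\Gamma^3t^2.$$
Moreover, $|e_h(u')-e_h(u)-D_h\delta_h|\le M_1|\delta_h|^2$. With (2), these estimates yield
$$t|\partial_ie_h|\le|e_h(u)|+|e_h(u')|+M_2t^2.$$
For $k=h$, the same inequality follows directly from Taylor's theorem.

The event in the lemma therefore implies $|e_h(u)|+|e_h(u')|>t\tau/2$. This sum has second moment at most $6\epsilon^2$, so Markov's inequality finishes the proof. □

**Lemma B.3 (From gain to value).** *If $(\hat F_h)$ has gain at most $\hat\Gamma$ with probability at least $1-\beta'$, then*
$$|Q^{\pi,f}-J(\pi)|\le4L^2\hat\Gamma H\epsilon+16M_1^2\hat\Gamma^4H^2\epsilon^2+H\beta'.$$

*Proof.* Run $f$ and $f^\star$ with the same $(\bar s,u)$. The state difference satisfies $\delta_1=0$ and $\delta_{h+1}=\hat F_h\delta_h+e_h+z_h$, with $|z_h|\le M_1|\delta_h|^2$.

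Suppose that the gain bound holds and $\|e\|\le(4M_1\hat\Gamma^2)^{-1}$. By Lemma B.1, the returns differ by at most $2L^2\sqrt H\|\delta\|\le4L^2\hat\Gamma\sqrt H\|e\|$. Otherwise they differ by at most $H$. Now use $\mathbb E\|e\|^2\le H\epsilon^2$ and Markov's inequality. □

## C Extended Proofs for Section 3

*Proof of Proposition 3.3.* Let $P=I-B_0B_0^\top$. Coisotropy of $E$ says that $P\Omega P=0$. Therefore
$$\Omega=B_0X_0'+Y_0'B_0^\top,\qquad X_0'=B_0^\top\Omega,\quad Y_0'=P\Omega B_0.$$
Set $Z_0'=0$. For $k\ge1$, expanding $F_k=A_k+B_kK_k$ gives
$$\Omega-F_k\Omega F_k^\top=B_kX_k'+Y_k'B_k^\top+Z_k',$$
where
$$X_k'=-K_k\Omega F_k^\top,\qquad Y_k'=-A_k\Omega K_k^\top,\qquad Z_k'=\Omega-A_k\Omega A_k^\top.$$
For all $k\ge0$ we have $\|X_k'\|,\|Y_k'\|\le2L^3$ and $\|Z_k'\|\le\gamma$.

Substitute these identities into the telescoping sum
$$\Omega=\Phi_{1:h}\Omega\Phi_{1:h}^\top+\sum_{k=1}^{h-1}\Phi_{k+1:h}\big(\Omega-F_k\Omega F_k^\top\big)\Phi_{k+1:h}^\top.$$
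The matrix $T_h=[\Phi_{1:h},\dots,\Phi_{h:h}]$ has norm at most $\Gamma$, and $G_h=T_h\operatorname{diag}(B_k)_{0\le k<h}$. We obtain Definition 3.2 with
$$X_h=\operatorname{diag}(X_k')T_h^\top,\qquad Y_h=T_h\operatorname{diag}(Y_k'),\qquad Z_h=T_h\operatorname{diag}(Z_k')T_h^\top.\qquad\square$$

*Proof of Proposition 3.4.* **Step 1: Jacobian errors point into excited directions.** Fix $h$ and omit it from the notation. Put $\Delta=\hat A-A$. Since $D=\Delta+(\hat B-B)K$,
$$\|\Delta\|\le2L,\qquad\|\Delta G\|\le2L^2\Gamma\tau.$$
As $\gamma\le1/2$, the matrix $W=(\Omega\hat A^\top)^{-1}=(\hat A\Omega\hat A^\top)^{-1}\hat A$ exists and has norm at most $2L$. The matrix
$$\Upsilon=\hat A\Omega\hat A^\top-A\Omega A^\top=\Delta\Omega\hat A^\top+A\Omega\Delta^\top$$
has norm at most $2\gamma$. Thus $\Delta=(\Upsilon-A\Omega\Delta^\top)W$. Inserting the factorization of $\Omega$ gives
$$\Delta=-AGX\Delta^\top W+\big(\Upsilon-AY(\Delta G)^\top-AZ\Delta^\top\big)W.$$
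By (1), $A_hG_h=G_{h+1}\begin{pmatrix}I\\-K_hG_h\end{pmatrix}$. We can therefore write
$$D_h=G_{h+1}U_h+S_h,\qquad\|U_h\|\le8L^4\Gamma\kappa,\qquad\|S_h\|\le\alpha:=4L^3(\gamma+r)+5L^4\Gamma\kappa\tau.$$

**Step 2: errors in those directions are barely amplified again.** Let $\delta_1=w_0$ and $\delta_{h+1}=\hat F_h\delta_h+w_h$. Split $\delta=x+y$, where $x_1=0$, $y_1=w_0$ and
$$x_{h+1}=F_hx_h+G_{h+1}U_h\delta_h,\qquad y_{h+1}=F_hy_h+S_h\delta_h+w_h.$$
The gain bound gives $\|y\|\le\Gamma(\alpha\|\delta\|+\|w\|)$.

By (1), $x_h=G_hv_h$, where $v_1=0$ and $v_{h+1}=(v_h,0)+U_h\delta_h$. Hence $|v_h|\le8L^4\Gamma\kappa\sqrt H\|\delta\|$. Since $\|D_hG_h\|\le\tau$,
$$\|(D_hx_h)_h\|\le8L^4\Gamma\kappa H\tau\|\delta\|.$$
Finally, $\delta$ solves the true linear recursion with forcing $D_hx_h+D_hy_h+w_h$. Therefore
$$\begin{aligned}\|\delta\|&\le\Gamma\big(\|(D_hx_h)_h\|+4L^2\|y\|+\|w\|\big)\\&\le\big(28L^6\Gamma^3\kappa H\tau+16L^5\Gamma^2(\gamma+r)\big)\|\delta\|+5L^2\Gamma^2\|w\|.\end{aligned}$$
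The coefficient of $\|\delta\|$ on the right is at most $1/2$. □

*Proof of Proposition 3.5.* Put $\xi_h=\Phi_{h:H}^\top\xi$ and $\zeta_h=\Phi_{h:H}^\top\zeta$. Backward induction in (1) gives $G_h^\top\xi_h=0$ and $B_h^\top\xi_{h+1}=0$. Thus $\xi_h=A_h^\top\xi_{h+1}$. The same holds for $\zeta_h$, so $\xi_h^\top\Omega\zeta_h=1$ for all $h$.

Define
$$S_h=I+\Omega\zeta_h\xi_h^\top+\tfrac12\Omega\xi_h\zeta_h^\top.$$
This map doubles $\Omega\zeta_h$, halves $\Omega\xi_h$, and fixes the symplectic complement $\{\xi_h,\zeta_h\}^\perp$ of the plane they span. It is therefore symplectic, and $S_hG_h=G_h$.

Take $\hat A_h=A_hS_h$, which has the stated norm. Then $\xi_{h+1}^\top\hat F_h=2\xi_h^\top$, so $\xi^\top\hat\Phi_{1:H}=2^{H-1}\xi_1^\top$. Conclude using $|\xi_1|\ge1/|\zeta_1|\ge1/(C|\zeta|)$. □

## D When Offline RL Fails for Hamiltonian Systems

We prove Theorem 4.3. A mistake in the first half of the episode creates a tiny displacement, and mistakes in the second half amplify it. A random symplectic change of coordinates hides the displacement from the learner.

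**Coordinates.** Choose $\xi,\zeta\perp E$ with $\xi^\top\Omega\zeta=1$. Complete $y_1=\xi^\top s$ and $y_2=\zeta^\top s$ to linear canonical coordinates, and let $(q,p)$ now denote one other scalar conjugate pair. All maps below fix the remaining coordinates. The change of coordinates affects norms by a factor depending only on $E$.

Let $\bar s$ have $q$ uniform on $[0,1]$ and all other coordinates zero. Initially $y=0$, and $q$ has a density bounded by $1$. Put
$$T=H/2,\qquad b=\frac1{16(n+1)^2},\qquad\delta=\frac{b^3}{8(n+1)H^2}.$$

**Underlying dynamics.** Let $\theta_T,\dots,\theta_H$ be independent uniform signs, and set $\theta_h=\theta_T$ for $h<T$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/4]$ and equals $1$ on $[1/2,\infty)$. Put $w_h(a)=\psi(-\theta_ha)$.

Let $\Psi^t$ be the flow of the Hamiltonian $\sin y_1\sin y_2$. It fixes the origin. On the invariant segment $\{0\le y_1<\pi,\ y_2=0\}$ it satisfies $\dot y_1=\sin y_1$, so it multiplies $\tan(y_1/2)$ by $e^t$. Let $f_h^\circ$ change only $y$, by
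$$y\mapsto y+(\delta w_h(a),0)\quad(h\le T),\qquad y\mapsto\Psi^{w_h(a)}(y)\quad(h>T).$$

**Hiding the displacement.** Fix a smooth $\phi\ge0$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\phi(\cdot-j)=1$. Set $g_1=0$ and, for $h\ge2$,
$$g_h(q)=b^3\sum_jz_{h,j}\,\phi(q/b-j),$$
where the $z_{h,j}$ are independent and uniform on $[-1,1]$. Then $|g_h|\le b^3$, and the first three derivatives of $g_h$ are bounded by an absolute constant. The time-one map of the Hamiltonian $g_h(q)\sin y_2$ is
$$\Xi_h(q,p,y_1,y_2)=\big(q,\ p-g_h'(q)\sin y_2,\ y_1+g_h(q)\cos y_2,\ y_2\big).$$
Its inverse is obtained by negating $g_h$. Define
$$f_h^\star(s,a)=\Xi_{h+1}\big(f_h^\circ(\Xi_h^{-1}(s),a)\big).$$
These maps are symplectic, with uniformly bounded first and second derivatives. Call $\Xi_h^{-1}(s_h)$ the *underlying state*. On every trajectory $y_2=0$ and $q$ is constant. The observed state is therefore the underlying state with $g_h(q)$ added to $y_1$.

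**Reward and expert.** Set
$$\mathrm R(s,a)=\psi(|a|-1/4)\,\big(1-\psi(|y_1|)\big).$$
A positive reward requires $|a|>1/2$ and an underlying value $y_1<1$.

Let $\Pi$ consist of the open-loop sign sequences, and let $\pi_h^\star=\theta_h$. Its noisy actions satisfy $\theta_ha_h\ge3/4$. Its underlying state thus stays fixed, and $J(\pi^\star)=H$. Its transfer matrices are $\nabla\Xi_h(\nabla\Xi_k)^{-1}$. These are uniformly bounded, so its gain is $O(H)$.

**Data.** The behavior policy chooses one of two plans with equal probability and adds the usual action noise.

1. Play one uniformly random sign throughout $h\le T$, and play $0$ afterwards.
2. Play $0$ for $h\le T$, and play independent uniform signs afterwards.

Under the first plan, the underlying $y_1$ is at most $\delta T$ and does not change in the second half. Under the second, it is always zero. The data are therefore bounded and do not depend on $\theta_{T+1},\dots,\theta_H$.

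For $h\le T$, the first plan with sign $\theta_T$ produces exactly the expert's marginal. For $h>T$, the second plan with current sign $\theta_h$ does so. Each of these events has probability $1/4$, so $\mathscr C(\pi^\star)\le4$. This proves claims 1 and 2.

**The first half.** Fix an algorithm. Its *transcript* consists of the dataset and the deployed pairs $(s_h,a_h)$ for $h\le T$. Compare the actual experiment with a null experiment in which $\delta$ is replaced by zero. In the null experiment the underlying $y$ is always zero, so the transcript is independent of $\theta$.

There are $n+1$ independent values of $q$ in the transcript. The probability that two are within $2b$ of each other is at most $\binom{n+1}2 4b\le1/8$. Condition on $\theta$, on initial states for which this does not happen, on the behavior actions, and on the algorithm's randomness.

The values $g_h(q)$, over $h\ge2$ and the $n+1$ trajectories, now involve disjoint sets of coefficients $z_{h,j}$ and are independent. At each $q$, some weight $\phi(q/b-j)$ is at least $1/2$. Each value is thus the sum of a uniform variable on an interval of length at least $b^3$ and an independent variable. Shifting it by at most $\delta H$ changes its law by at most $\delta H/b^3$ in total variation.

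Reveal the observations in order. Each underlying displacement is determined by the past and is at most $\delta H$. The two experiments can therefore be coupled with conditional failure probability at most $(n+1)H^2\delta/b^3=1/8$. In total, the two joint laws of $\theta$ and the transcript differ by at most $1/4$.

Let $\mathcal N$ be the event that $|a_h|\le1/2$ for all deployed actions with $h\le T$. Let $\mathcal B$ be the event that $\mathcal N$ fails and the first action with $|a_h|>1/2$ has sign $-\theta_T$. In the null experiment, $\mathbb P(\mathcal B)=(1-\mathbb P(\mathcal N))/2$. In the actual experiment it follows that
$$\mathbb P(\mathcal N)+\mathbb P(\mathcal B)\ge1/4.\tag{7}$$
On $\mathcal N$, the first half earns nothing. On $\mathcal B$, the underlying $y_1$ is at least $\delta$ at time $T+1$.

**The second half.** For $h>T$, let $I_h$ indicate that $\mathcal B$ holds, $|a_h|>1/2$, and the underlying $y_1$ at time $h$ is less than $1$. On $\mathcal B$, the reward at time $h$ is at most $I_h$.

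The sign $\theta_h$ is independent of $(I_h,a_h)$. Given $I_h=1$, we therefore have $w_h(a_h)=1$ with probability $1/2$. Each such step multiplies $\tan(y_1/2)$ by $e$, and no step decreases it. It starts at $\delta/2$ or more, and is less than $1$ whenever $I_h=1$. There are thus at most $\log(2/\delta)+1$ such steps, and
$$\mathbb E\sum_{h>T}I_h\le2\log(2/\delta)+2.$$

With (7), the regret averaged over the random problem is at least $T/4-2\log(2/\delta)-2$. Since $2/\delta=2^{16}(n+1)^7H^2$, claim 3 follows.

For the final statement, let $E$ have codimension at least two, and choose any linear coordinates in which $y$ vanishes on $E$. The same maps have determinant one, which is a property independent of linear coordinates. The rest of the proof is unchanged. □

## E Extended Proofs for Section 4.2

*Proof of Theorem 4.1.* Put $\gamma=(128L^5\Gamma^4)^{-1}$. On the event $\mathcal G$ of Lemma B.2, Proposition 3.3 gives coisotropic coverage with $\kappa=2L^3\Gamma$ and $r=\gamma\Gamma^2$. In particular, $\gamma+r\le(64L^5\Gamma^2)^{-1}$.

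Take $\tau$ from Proposition 3.4. The vector $u$ has at most $k_u=d+Hd_u$ coordinates. Apply Lemma B.2 with threshold $\tau/\sqrt{k_u}$ to every time and coordinate. Outside an event of probability
$$\beta'\le\beta+\frac{96Hk_u^3M_2^2\,\epsilon_\pi(f)^2}{\sigma^2\tau^4},$$
the event $\mathcal G$ holds and every matrix (2) has norm at most $\tau$. Proposition 3.4 then bounds the gain of $(\hat F_h)$ by $10L^2\Gamma^2$.

Lemma B.3 gives the first claim, since $M_1$, $M_2$ and $1/\tau$ are polynomials in the listed parameters. The second follows from (3) and (4). □

*Proof of Corollary 4.2.* Partition the ball into at most $(1+4R/t)^k$ cells of diameter at most $t$. A cell of $\mu_h$-mass $x$ contains no sample with probability $(1-x)^n$, and $x(1-x)^n\le1/n$. An interpolating model has error at most $2Lt$ on occupied cells and at most $4LR$ elsewhere in the ball. Hence
$$\mathbb E\max_h\sup_{f\in\widehat{\mathcal F}}\|f_h-f_h^\star\|_{L^2(\mu_h)}^2\le4L^2H\Big(t^2+\frac{4R^2(1+4R/t)^k}n\Big).$$
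For $t=Rn^{-1/(k+2)}$, this is at most $20\cdot5^kL^2R^2Hn^{-2/(k+2)}$. Apply Theorem 4.1 to each dataset and use Jensen's inequality. □

## F Extended Proofs for Section 4.3

We use two published facts.

**Fact F.1** (Oseledets, 1968; Key, 1988). For a stationary ergodic sequence of bounded matrices with bounded inverses, the limits $\lim_m m^{-1}\log\operatorname{sv}_i(A_{m-1}\cdots A_0)$ exist and are constant almost surely. They form the Lyapunov spectrum. If the matrices are block triangular, this spectrum is the multiset union of the spectra of the diagonal blocks.

**Fact F.2** (Schreiber, 1998; Sturman & Stark, 2000). Let $\mathsf T$ be a continuous self-map of a nonempty compact metric space. Let $\varphi_m$ be continuous real functions with $\varphi_{m+j}\le\varphi_m+\varphi_j\circ\mathsf T^m$. Then $\lim_m m^{-1}\max\varphi_m$ equals the supremum of $\lim_m m^{-1}\int\varphi_m$ over ergodic invariant probability measures.

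*Proof of Theorem 4.6(a).* **Step 1: exact agreement on an infinite horizon.** Let $\mathcal X$ be the set of sequences $(A_h,\hat A_h,B_h,K_h)_{h\in\mathbb Z}$, with all norms at most $L$, such that:

1. every product of consecutive $A_h$, and of consecutive $\hat A_h$, satisfies (5);
2. $\|\Phi_{k:h}\|\le C\rho^{h-k}$ for all $k\le h$;
3. $(\hat A_h-A_h)\Phi_{j+1:h}B_j=0$ for all $j<h$.

These conditions are closed and shift-invariant, so $\mathcal X$ is compact in the product topology. Put $\hat F_h=\hat A_h+B_hK_h$. We claim that some $m_0\ge1$ satisfies
$$\|\hat\Phi_{0:m_0}\|<e^{m_0(\chi+\eta)}\quad\text{on all of }\mathcal X.\tag{8}$$
We may assume that $\mathcal X$ is nonempty.

Fix an ergodic shift-invariant measure. Let $V_h$ be the span of the ranges of $\Phi_{j+1:h}B_j$ over $j<h$. Then
$$V_{h+1}=F_hV_h+\operatorname{range}B_h=A_hV_h+\operatorname{range}B_h.$$
By condition 1, $A_h$ and $\hat A_h$ have uniformly bounded inverses. Thus $\dim V_h$ is nondecreasing in $h$, and stationarity and ergodicity make it almost surely constant. By condition 3, $A_h$ and $\hat A_h$ agree on $V_h$.

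Choose an orthonormal basis adapted to $V_0$ measurably, and use its shifts at other times. In these bases, $A_h$ and $\hat A_h$ are block upper triangular with the same upper-left block. Since $\operatorname{range}B_h\subseteq V_{h+1}$, feedback does not change the lower-right blocks.

Let $\lambda$ and $\hat\lambda$ be the spectra of $(A_h)$ and $(\hat A_h)$. Both lie in $\mathcal S$ by condition 1. The lower-right block of $A_h$ is also that of $F_h$, so its exponents are at most $\log\rho$. By Fact F.1, all of $\lambda^>$ belongs to the spectrum of the common upper-left block. Hence $\lambda^>\subseteq\hat\lambda$, and the exponents of the lower-right block of $\hat A_h$ lie in $\hat\lambda\setminus\lambda^>$. They are at most $\chi$.

Let $b_j$ be the norm of the product of the first $j$ lower-right blocks of $(\hat A_h)_{h\ge0}$, taken to be zero if these blocks are empty. The upper-left blocks of $\hat F_h$ and $F_h$ coincide. Multiplying triangular matrices therefore gives
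$$\|\hat\Phi_{0:m}\|\le C\rho^m+b_m+2L^2C\sum_{j<m}\rho^{m-1-j}b_j.$$
Since $\chi\ge\log\rho$, the exponential growth rate of the right side is almost surely at most $\chi$. The functions $\varphi_m=\log\max\{\|\hat\Phi_{0:m}\|,\rho^m\}$ are continuous and subadditive, and $\varphi_m/m$ is uniformly bounded. Fact F.2 proves (8).

**Step 2: approximate agreement on a finite window.** We claim that there are $N\ge m_0$ and $\tau\in(0,1]$, depending only on the listed constants, with the following property. Let $f^\star$ and $f$ obey the prior up to length $N$, and consider a true trajectory satisfying the stability bound. Let $[k-N,k+N]\subseteq[1,H-1]$. Suppose that
$$|e_h|\le\tau\quad\text{and}\quad|\partial_ie_h|\le\tau\tag{9}$$
for all $h$ in this window and all coordinates $i$ of $u_{k-N},\dots,u_h$. Then
$$\|\hat\Phi_{k:k+m_0}\|\le e^{m_0(\chi+\eta)}.\tag{10}$$

If the claim fails, there are counterexamples with $N\to\infty$ and $\tau\to0$. Shift each so that $k=0$, and pass to a subsequence along which all matrices at each fixed time converge. By (2) and (9), the limit has $\hat B_h=B_h$ and satisfies condition 3. It also satisfies condition 2, and condition 1 for $(A_h)$.

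To check condition 1 for $(\hat A_h)$, fix an interval of length $m$. Run $f$ over this interval from the true starting state, using the true actions. By (9), this run stays within $mL^m\tau$ of the true trajectory. Its Jacobians therefore differ from the $\hat A_h$ by at most $MmL^m\tau\to0$, and their product satisfies (5).

The limit thus belongs to $\mathcal X$ and violates (8), a contradiction.

**Step 3: the value bound.** Apply Lemma B.2 with $\Gamma=C/(1-\rho)$, and apply Markov's inequality to each $|e_h|$. A union bound shows that (9) holds in all windows except with probability at most $C_1H\epsilon_\pi(f)^2/\sigma^2$. Here $C_1$, like $C_2$ below, depends only on the listed constants.

On this event, split any time interval into blocks to which (10) applies and at most $2N+m_0+2$ remaining steps. Each remaining matrix has norm at most $2L^2$. Hence $\|\hat\Phi_{k:h}\|\le C_2e^{(h-k)(\chi+\eta)}$, and $(\hat F_h)$ has gain at most $C_2\Theta_H$. Lemma B.3 completes the proof. □

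*Proof of Theorem 4.6(b).* Choose $\lambda,\hat\lambda\in\mathcal S$ such that $\lambda^>\subseteq\hat\lambda$ and $\hat\lambda\setminus\lambda^>$ has an entry greater than $\chi'$. Order both lists so that $\lambda^>$ comes first. Let $j$ be the position of that entry, and let $v$ be the $j$th coordinate vector.

Put $A=\operatorname{diag}(e^{\lambda_i})$ and $\hat A=\operatorname{diag}(e^{\hat\lambda_i})$. Let $B$ be the projection onto the coordinates of $\lambda^>$. Define
$$f^\star(s,a)=As+Ba,\qquad f^\epsilon(s,a)=\hat As+Ba+\epsilon v,\qquad\pi(s)=-ABs.$$
The true closed loop $A(I-B)$ has norm at most $\rho$. Reachable states lie in the range of $B$, where the model error is exactly $\epsilon$.

Take $\mathrm R(s,a)=1-\min\{1,|v^\top s|\}$. Under $f^\star$ every reward equals $1$, while under $f^\epsilon$ we have $v^\top s_H\ge\epsilon e^{\chi'(H-2)}$. □

*Proof of Corollary 4.7.* Suppose that $\rho^2<c$. Put $\Lambda=\log(2L^2)$, and let $\mathcal S$ consist of the nonincreasing vectors with
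$$\lambda_1\le\Lambda,\qquad\lambda_i+\lambda_{d+1-i}=\log c\quad\text{for all }i.$$
Let $\lambda,\hat\lambda\in\mathcal S$ satisfy $\lambda^>\subseteq\hat\lambda$. An entry $x\le\log\rho$ of $\lambda$ has a partner $\log c-x>\log\rho$ of the same multiplicity. This partner belongs to $\hat\lambda$, so by symmetry $x$ does too, with at least that multiplicity. Thus $\hat\lambda=\lambda$ and $\chi=\log\rho$. Take $N$ from Theorem 4.6(a) with $\eta=\frac12\log(1/\rho)$, so that $\Theta_H\le(1-\sqrt\rho)^{-1}$.

It remains to verify the prior. Put $\gamma_0=c^N/(2NL^{2N+1})$. Let $P$ be a product of $m\le N$ Jacobians along a run of a model, and let $\tilde P=c^{-m/2}P$. Telescoping (6) gives
$$\tilde P^\top\omega'\tilde P=\omega+Z,\qquad\|Z\|\le c^{-N}\gamma NL^{2N}\le\frac1{2L},$$
where $\omega$ and $\omega'$ are the matrices at the two ends of the run. Hence $\tilde P$ is invertible and $\tilde P^{-\top}=\omega'\tilde P(\omega+Z)^{-1}$. Comparing singular values, the numbers $\ell_i=\log\operatorname{sv}_i(\tilde P)$ satisfy $|\ell_i+\ell_{d+1-i}|\le\Lambda$. Set
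$$\lambda_i=\tfrac12\log c+\frac{\ell_i-\ell_{d+1-i}}{2m}.$$
Then $|\log\operatorname{sv}_i(P)-m\lambda_i|\le\Lambda/2$, and $\lambda_1\le\log L+\Lambda/2\le\Lambda$. So $\lambda\in\mathcal S$, and (5) holds. Theorem 4.6(a) gives the upper bound.

Now suppose that $\rho^2\ge c$. Take $s_1=0$, $v=(1,0)^\top$ and
$$f^\star(s,a)=\sqrt c\,s,\qquad f(s,a)=\operatorname{diag}(2,c/2)\,s+\epsilon v.$$
Both satisfy (6) with $\omega=\Omega$ and $\gamma=0$. Every policy is $(1,\rho)$-stable, and the model error is $\epsilon$. With $\mathrm R(s,a)=1-\min\{1,|v^\top s|\}$, the evaluation error is at least $\min\{1,2^{H-2}\epsilon\}$. □
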